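\documentclass[10pt]{amsart}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiterXPP\E[1]{\mathbb{E}}\{ \}{}{#1}
\DeclarePairedDelimiterXPP\pk[1]{\mathbb{P}}\{ \}{}{#1}
\DeclarePairedDelimiterXPP\ind[1]{\mathbb{I}}( ){}{#1}
\newcommand{\dK}{\mathrm{d}_{K}}
\newcommand{\dm}{\mathrm{d}_{m}}
\newcommand{\dmon}{\mathrm{d}_{\mathrm{mon}}}
\newcommand{\Wa}{\mathcal{W}_\alpha}
\newcommand{\HTV}{\|H_1-H_2\|_{\mathrm{TV}}}

\begin{document}

\title[Max-stable distributions on monotone events]
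{Sharp Comparison of Max-Stable Distributions on Monotone Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_1,F_2$ be $d$-variate max-stable laws with unit-$\alpha$-Fr\'echet
margins, and let $w$ be the larger of two one-sided transport costs between
their powered de Haan representers. For every event $A$ that is decreasing in
$m$ weighted maxima of the coordinates, we prove
\[
  F_2(A)\ge m^{-w}F_1(A)^{1+w},
  \qquad
  |F_1(A)-F_2(A)|\le R_m\log(1+w),
\]
where $R_0=0$ and $R_m=R_{m-1}+e^{-1-R_{m-1}}\sim\log m$. When $d\ge2m$, the
constant $R_m$ is optimal, and so is the factor $m^{-w}$ for $0<w<1$. The case
$m=1$ implies Hashorva's Kolmogorov bounds and can be smaller than them by a
factor of order $d$. The case $m=d$ covers all Borel monotone events. We also
prove a converse inequality, which involves the dimension only through the
extremal coefficients.
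\end{abstract}

\maketitle

\section{Introduction}

Consider max-stable laws $F_1,F_2$ on $(0,\infty)^d$ whose margins are all
equal to $\exp\{-x^{-\alpha}\}$, $\alpha>0$. Such laws are usually specified by
de Haan representers $Z^{(k)}$ or by angular measures $H_k$ on a sphere $S$. We
ask how much the probability of an event can change when these are perturbed.

For lower orthants, Hashorva \cite[Theorem~3.1]{H} proved that
\begin{equation}\label{eq:H}
  \dK(F_1,F_2):=\sup_x|F_1(x)-F_2(x)|
  \le\omega\bigl(\Wa\wedge M_\infty\HTV\bigr).
\end{equation}
Here $\omega(t)=\max_{0\le p\le1}(p-p^{1+t})\le t/e$,
$M_\infty=\sup_{s\in S}\|s\|_\infty^\alpha$, and
\[
  \Wa:=\inf\E{\|Y^{(1)}-Y^{(2)}\|_\infty},
  \qquad Y^{(k)}:=(Z^{(k)})^\alpha,
\]
with the infimum running over all representers and all their couplings. This
removed the dimension factor from an estimate obtained by Costac\`eque and
Decreusefond \cite{CD} with Stein's method; see the comparison in \cite{H}. A
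Wasserstein metric on representers was studied earlier in \cite{AFZ}.

The proof of \eqref{eq:H} uses the closed form of the distribution function.
Many events of interest are monotone without being lower orthants: all
components exceed a threshold, at least $k$ of them do, or their sum does. For
the first of these, inclusion--exclusion multiplies \eqref{eq:H} by $2^d-1$.
For the last, no finite expansion in orthants is available. We extend
\eqref{eq:H} to all Borel monotone events and show that the price is
logarithmic in $d$.

At the same time we replace both spectral distances in \eqref{eq:H} by a
smaller one. Put
\begin{equation}\label{eq:w}
  w_{12}:=\inf\E*{\max_{1\le j\le d}\bigl(Y^{(2)}_j-Y^{(1)}_j\bigr)_+},
  \qquad w:=w_{12}\vee w_{21},
\end{equation}
where the infimum is as above and $w_{21}$ is obtained by exchanging the laws.
Then
\[
  w\le\Wa\wedge M_\infty\HTV .
\]
Let $\mathcal L_m$ be the class of events that are decreasing in $m$ weighted
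maxima of the coordinates. It contains the unions of $m$ lower orthants, and
$\mathcal L_d$ consists of all Borel lower sets. Our main result,
Theorem~\ref{thm:main}, states that for all $d,m\ge1$ and $A\in\mathcal L_m$,
\begin{equation}\label{eq:intro}
  F_2(A)\ge m^{-w}F_1(A)^{1+w},
  \qquad
  |F_1(A)-F_2(A)|\le R_m\log(1+w),
\end{equation}
where
\begin{equation}\label{eq:R}
  R_0:=0,\qquad R_m:=R_{m-1}+e^{-1-R_{m-1}}.
\end{equation}
One has $R_1=1/e$ and $R_m=\log m-1+o(1)$. For $m=1$, the first inequality
gives $\dK(F_1,F_2)\le\omega(w)$ and hence \eqref{eq:H}. Even this case is a
strict improvement: for every even $d$ there is a pair with $w\le4/(d+2)$ for
which the right-hand side of \eqref{eq:H} is at least $1/4$.

Our second result concerns optimality. If $d\ge2m$, then $R_m$ cannot be
lowered, and $m^{-w}$ cannot be raised for any $w\in(0,1)$. This stays true
with $\Wa$ in place of $w$. For the supremum $\dmon$ of $|F_1(A)-F_2(A)|$ over
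all Borel lower sets, \eqref{eq:intro} yields
\[
  \dmon(F_1,F_2)\le1-d^{-w},\qquad d\ge3,
\]
and this bound is attained in the limit $d\to\infty$ on the scale
$w=\lambda/\log d$, for each $\lambda>0$.

Thirdly, smallness of $w$ is necessary. If both extremal coefficients are at
most $\theta$ and $\delta=\dmon(F_1,F_2)>0$, then
\[
  w\le4\theta\sqrt{\delta\log(e/\delta)}.
\]
The exponent $1/2$ is optimal already for $d=3$. Neither distance in
\eqref{eq:H} satisfies such a bound uniformly in $d$.

Several ingredients come from elsewhere. Distances defined by monotone sets are
studied in \cite{KS}, and one-sided transport costs in \cite{FR}. Qualitative
orthant comparisons of max-stable laws can be found in \cite{CS}. Our proof
bounds the derivative of a probability by a quantity resembling the revenue of
a sequential posted-price sale \cite{CHMS}. We estimate it by the threshold
device used for prophet inequalities \cite{SC} and by backward induction.
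Indeed, $1+R_m$ is the classical optimal stopping value for $m+1$ independent
standard exponential variables; see \cite{GM}. In our problem the variables are
dependent and the thresholds depend on them. Lemma~\ref{lem:exp} is what allows
the two classical arguments to go through.

\subsection*{Organisation of the paper}
Section~\ref{sec:prelim} fixes the notation and contains two lemmas. The
comparison theorem, its optimality and its converse are proved in
Section~\ref{sec:main}. Section~\ref{sec:appl} treats aggregates, rectangles
and ordered couplings, Archimax copulas, and Brown--Resnick models.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\emph{Notation.}}
Inequalities, powers, maxima and minima of vectors are componentwise. We write
$\one=(1,\ldots,1)$, $e_j$ for the coordinate vectors, and
$\E{\xi;\Omega}$ for the integral of $\xi$ over an event $\Omega$. The
variables $E_i$ are independent standard exponentials, and
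$\Gamma_1<\Gamma_2<\cdots$ are the points of an independent unit-rate Poisson
process. A law and its distribution function share the same symbol, and
$c/0=\infty$ for $c>0$.

\subsection*{Distances}
A set $A\subset(0,\infty)^d$ is \emph{lower} if $x\in A$ and $0<y\le x$ imply
$y\in A$. Complements of lower sets are \emph{upper}. The class $\mathcal L_m$
consists of the sets
\begin{equation}\label{eq:Lm}
  A=\Bigl\{x\in(0,\infty)^d:
  \bigl(\max_{1\le j\le d}b_{lj}x_j\bigr)_{1\le l\le m}\in A_0\Bigr\},
\end{equation}
where $(b_{lj})$ is a nonnegative matrix without zero rows and
$A_0\subset(0,\infty)^m$ is a Borel lower set. Define
\[
  \dm(F_1,F_2):=\sup_{A\in\mathcal L_m}|F_1(A)-F_2(A)|.
\]
The class $\mathcal L_1$ contains the lower orthants, and each of its members
is a monotone limit of them, so $\mathrm d_1=\dK$. Taking the identity matrix
shows that $\mathrm d_d=\dmon$. As in \cite{H}, $\HTV$ stands for
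$\sup_B|H_1(B)-H_2(B)|$.

\subsection*{Max-stable laws and angular measures}
Let $Y$ be a nonnegative integrable random vector with positive means, and let
$Y_{[i]}$ be independent copies of it, independent of $(\Gamma_i)$. The vector
\begin{equation}\label{eq:U}
  U^Y:=\min_{i\ge1}\Gamma_i/Y_{[i]}
  \qquad\text{satisfies}\qquad
  \pk{U^Y\ge c}=\exp\bigl(-\E{\max_jc_jY_j}\bigr),\quad c\ge0.
\end{equation}
By de Haan's representation \cite{deHaan,HF}, if $X\sim F=e^{-V}$ is max-stable
with unit-$\alpha$-Fr\'echet margins, then $X^{-\alpha}$ has the law of $U^Y$
for some $Y$ with $\E{Y}=\one$. We call such a $Y=Z^\alpha$ a \emph{powered
representer} of $F$.

Let $S$ be the positive unit sphere of a norm, or of a Borel homogeneous gauge
comparable to a norm. The angular measure $H$ of $F$ on $S$ is determined by
$F$, and every powered representer satisfies
\begin{equation}\label{eq:ang}
  \E{g(Y)}=\int_Sg(s^\alpha)\,H(ds)
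\end{equation}
for all continuous $1$-homogeneous $g$; see \cite[Section~2]{H}. Normalising
the angular measure on the sphere of $\|\cdot\|_\infty$ gives a powered
representer for which $\|Y\|_\infty$ equals the extremal coefficient
$V(\one)\in[1,d]$ almost surely.

Unlike \cite{H}, we allow $q:=\pk{Y=0}>0$. This does not affect $\Wa$. Indeed,
if $Y^*$ is an independent nonvanishing powered representer of $F$, then
$(1-\eta)Y+\eta q^{-1}Y^*\ind{Y=0}$ is another nonvanishing one, and it tends to
$Y$ in $L^1$ as $\eta\downarrow0$.

If $Y$ takes the values $y_1,\ldots,y_N$ with probabilities $\pi_i$, let $a$ be
the matrix with rows $a_i=\pi_iy_i$. By \eqref{eq:U}, $U^Y$ is distributed as
\begin{equation}\label{eq:ml}
  U_j=\min_{1\le i\le N}E_i/a_{ij}.
\end{equation}
Conversely, a nonnegative matrix with unit column sums defines in this way a
\emph{max-linear} law with unit-$\alpha$-Fr\'echet margins. For two such
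matrices with $N$ rows, the choice $Y^{(k)}=Na^{(k)}_I$ with $I$ uniform gives
\begin{equation}\label{eq:rows}
  \Wa\le\sum_{i=1}^N\|a^{(1)}_i-a^{(2)}_i\|_\infty .
\end{equation}

\subsection*{The one-sided transport cost}
Put $\rho(y,y'):=\max_j(y'_j-y_j)_+$. Let $\mathcal G$ be the set of
$1$-homogeneous functions $g$ on $[0,\infty)^d$ such that
$g(y')-g(y)\le\rho(y,y')$ for all $y,y'$. Each $g\in\mathcal G$ is continuous
and nondecreasing, and $0\le g\le\|\cdot\|_\infty$.

\begin{lemma}\label{lem:w}
Let $F_1,F_2$ be max-stable with unit-$\alpha$-Fr\'echet margins. Then
$w\le\Wa\wedge M_\infty\HTV$. Moreover, for any powered representers,
\begin{equation}\label{eq:dual}
  w_{12}=\sup_{g\in\mathcal G}\bigl(\E{g(Y^{(2)})}-\E{g(Y^{(1)})}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $w\le\Wa$. Let $\Theta$ have the law $P$ proportional to $H_1+H_2$, and
let $h_k=dH_k/dP$. Then $h_k(\Theta)\Theta^\alpha$ is a powered representer of
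$F_k$, so
\[
  w_{12}\le\int_S\|s\|_\infty^\alpha\,(H_2-H_1)_+(ds)\le M_\infty\HTV .
\]
The same bound holds for $w_{21}$.

By \eqref{eq:ang}, the supremum in \eqref{eq:dual} does not depend on the
representers, so it is at most $w_{12}$. For the reverse inequality we adapt
the usual proof of Kantorovich duality. Let
$K=\{(y,y')\ge0:\|y\|_1+\|y'\|_1=2d\}$. For a probability measure $\pi$ on $K$
and continuous $1$-homogeneous functions $f_1,f_2$, set
\[
  J(\pi,f_1,f_2)
  :=\int\bigl[\rho(y,y')+f_1(y)-f_2(y')\bigr]\,d\pi
  +\E{f_2(Y^{(2)})}-\E{f_1(Y^{(1)})}.
\]
The supremum over $f_1,f_2$ equals $\int\rho\,d\pi$ if $\pi$ is the law of a
pair of powered representers, and is infinite otherwise. The functional $J$ is
affine and continuous in $\pi$ and in $(f_1,f_2)$, and $\pi$ ranges over a
weakly compact convex set. The minimax theorem \cite{Sion} gives
$w_{12}\le\sup_{f_1,f_2}\min_\pi J$.

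Fix $f_1,f_2$, and let $\kappa$ be the minimum of the bracket on $K$.
Subtracting $\kappa\|\cdot\|_1/(2d)$ from $f_1$ and adding it to $f_2$ leaves
$J$ unchanged, so we may assume $\kappa=0$. By homogeneity,
$f_2(y')\le f_1(y)+\rho(y,y')$ for all $y,y'\ge0$. The function
$g(y'):=\inf_{y\ge0}\{f_1(y)+\rho(y,y')\}$ satisfies $f_2\le g\le f_1$, and it
belongs to $\mathcal G$ by the triangle inequality for $\rho$. Hence
$\min_\pi J\le\E{g(Y^{(2)})}-\E{g(Y^{(1)})}$.
\end{proof}

\subsection*{Exponential variables and random thresholds}

\begin{lemma}\label{lem:exp}
Let $E=(E_1,\ldots,E_N)$, $v\in(0,\infty)^N$, $T=\min_iE_i/v_i$ and
$0<\sigma\le\sum_iv_i$. Let $\beta:(0,\infty)^N\to[0,\infty]$ be Borel and
nonincreasing, and let $G\subset(0,\infty)^N$ be a Borel lower set. Then
\[
  \E*{(\sigma\beta(E)-r)_+;\ T\ge\beta(E),\ E\in G}\le e^{-1-r}\,\pk{E\in G},
  \qquad r\in\R.
\]
\end{lemma}

\begin{proof}
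The left-hand side increases with $\sigma$, so take $\sigma=\sum_iv_i$. Then
$T$ is exponential with rate $\sigma$ and, by lack of memory, independent of
$\xi:=E-Tv$. Condition on $\xi$.

The set $\{t>0:\xi+tv\in G\}$ is an interval with endpoints $0$ and $c$, and
$\{t>0:t\ge\beta(\xi+tv)\}$ is an interval with endpoints $b$ and $\infty$,
where $b,c\in[0,\infty]$. If $b\ge c$, the conditional expectation vanishes.
Suppose that $b<c$. For $b<t'<t$ we have
$\beta(\xi+tv)\le\beta(\xi+t'v)\le t'$, so $\beta(\xi+tv)\le b$ for all $t>b$.
The conditional expectation is therefore at most
\[
  (\sigma b-r)_+\bigl(e^{-\sigma b}-e^{-\sigma c}\bigr)
  \le(\sigma b-r)_+e^{-\sigma b}\bigl(1-e^{-\sigma c}\bigr)
  \le e^{-1-r}\,\pk{E\in G\mid\xi},
\]
since $\sup_x(x-r)e^{-x}=e^{-1-r}$. Now integrate over $\xi$.
\end{proof}

\section{Main results}\label{sec:main}

From now on $F_1,F_2$ are max-stable laws on $(0,\infty)^d$ with
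unit-$\alpha$-Fr\'echet margins, for a common $\alpha>0$. For $t\ge0$, put
\[
  \omega_m(t):=\max_{0\le p\le1}\bigl(p-m^{-t}p^{1+t}\bigr).
\]
This function is nondecreasing in $t$, and $\omega_1=\omega$. If $m\ge3$, then
$m^t\ge1+t$, so the maximum is attained at $p=1$ and $\omega_m(t)=1-m^{-t}$.

The numbers $x_m:=e^{1+R_m}$ satisfy $x_0=e$ and $x_m=x_{m-1}e^{1/x_{m-1}}$.
Thus $1\le x_m-x_{m-1}\le1+1/x_{m-1}$, which gives
\begin{equation}\label{eq:Rasy}
  R_m\le\log(m+1),\qquad R_m=\log m-1+o(1)\quad(m\to\infty).
\end{equation}

\subsection{Bounds for monotone events}

\begin{theorem}[Comparison on monotone events]\label{thm:main}
For all $d,m\ge1$ and $A\in\mathcal L_m$,
\begin{align}
  F_2(A)&\ge m^{-w_{12}}F_1(A)^{1+w_{12}},\label{eq:mult}\\
  F_2(A)&\ge F_1(A)-R_m\log(1+w_{12}).\label{eq:add}
\end{align}
Consequently,
\begin{equation}\label{eq:dm}
  \dm(F_1,F_2)\le\omega_m(w)\wedge R_m\log(1+w),
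\end{equation}
and \eqref{eq:dm} also holds with $\Wa\wedge M_\infty\HTV$ in place of $w$.
\end{theorem}

\begin{proof}
Write
\[
  \Lambda_t(p):=m^{-t}p^{1+t}\vee\bigl(p-R_m\log(1+t)\bigr).
\]
This is continuous in $(t,p)$ and increasing in $p$. Steps 1--4 prove the
following claim. If $Y\in[0,\infty)^m$ and $D\ge0$ are integrable and defined on
one probability space, $\E{Y}\ge\one$, and $B\subset(0,\infty)^m$ is a Borel
upper set, then
\begin{equation}\label{eq:claim}
  \pk{U^{Y+D\one}\in B}\ge\Lambda_{\E{D}}\bigl(\pk{U^Y\in B}\bigr).
\end{equation}
In Steps 1--3 we assume that
\begin{equation}\label{eq:B}
  B=\bigcup_{c\in C}\{u:u\ge c\},
  \qquad C\subset(0,\infty)^m\ \text{finite and nonempty}.
\end{equation}

\smallskip
\emph{Step 1: raising one row.}
Let $U$ be given by \eqref{eq:ml}, for an $N\times m$ matrix $a$ with positive
entries and column sums at least $\sigma>0$. Fix $i$ and put $s_j:=a_{ij}$. Let
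$p_h$ be the value of $\pk{U\in B}$ after $h\ge0$ is added to each entry of row
$i$. With $\min\emptyset=\infty$, define
\[
  \widehat U_j:=\min_{l\ne i}E_l/a_{lj},
  \qquad
  \tau_h:=\min_{c\in C,\ c\le\widehat U}\ \max_jc_j(s_j+h).
\]
The perturbed vector lies in $B$ exactly when $E_i\ge\tau_h$. Since $\tau_h$
is independent of $E_i$, we have $p_h=\E{e^{-\tau_h}}>0$. Set
\[
  \beta_j:=\tau_0/s_j,\qquad
  \Omega_j:=\{U_j\ge\beta_j\}
  =\{E_i\ge\tau_0\}\cap\{\widehat U_j\ge\beta_j\}.
\]
Let $Q$ be the largest $\beta_j$ for which $\Omega_j$ occurs, and $Q:=0$ if
none occurs. Each $\beta_j$ is a nonincreasing Borel function of $E$, and $Q$
is bounded.

As $C$ is finite, there is a deterministic $h_0>0$ with the following property:
for $h\le h_0$ and $c\in C$, the maximum of $c_j(s_j+h)$ is attained at an index
that also maximises $c_js_j$. On $\{\tau_0<\infty\}$, choose $c\le\widehat U$
attaining $\tau_0$, and such an index $j$. Then $\beta_j=c_j\le\widehat U_j$,
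and
\[
  \tau_h\le\tau_0+h\beta_j\le\tau_0+h\widehat Q,
  \qquad
  \widehat Q:=\max\{\beta_l:\beta_l\le\widehat U_l\}.
\]
The existence of this index also shows that
$\bigcup_j\Omega_j=\{E_i\ge\tau_0\}$. On this event $Q=\widehat Q$, and
$(\tau_0,\widehat Q)$ does not involve $E_i$. Hence
\begin{equation}\label{eq:der}
  p_0-p_h\le h\,\E{e^{-\tau_0}\widehat Q;\ \tau_0<\infty}=h\,\E{Q},
  \qquad 0\le h\le h_0.
\end{equation}

\smallskip
\emph{Step 2: two bounds for $\E{Q}$.}
For every $r\in\R$, we have $\sigma Q\le r+(\sigma Q-r)_+$ on
$\bigcup_j\Omega_j$, an event of probability $p_0$. Apply Lemma~\ref{lem:exp} to
each column of $a$, with $G=(0,\infty)^N$. This gives
\[
  \sigma\E{Q}\le rp_0+\sum_{j=1}^m\E{(\sigma\beta_j-r)_+;\ \Omega_j}
  \le rp_0+me^{-1-r}.
\]
The choice $r=\log(m/p_0)-1$ yields
\begin{equation}\label{eq:Q1}
  \sigma\E{Q}\le p_0\log(m/p_0).
\end{equation}

Next, relabel the columns so that $s_1\le\cdots\le s_m$. Then
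$\beta_1\ge\cdots\ge\beta_m$ everywhere. Put
\[
  G_j:=\bigcap_{l<j}\{U_l<\beta_l\},\qquad j=1,\ldots,m+1.
\]
Since $U_l$ is nondecreasing and $\beta_l$ is nonincreasing in $E$, the event
$G_j$ says that $E$ lies in a lower set. We show by backward induction that
\[
  \E{\sigma Q;\ G_j}\le R_{m-j+1}\,\mathbb P(G_j).
\]
For $j=m+1$ this holds because $Q=0$ on $G_{m+1}$. For $j\le m$, the event
$G_j$ is the disjoint union of $G_{j+1}$ and $G_j\cap\Omega_j$, and $Q=\beta_j$
on the latter. The induction hypothesis and Lemma~\ref{lem:exp} give
\begin{align*}
  \E{\sigma Q;\ G_j}
  &\le R_{m-j}\,\mathbb P(G_j)+\E{\sigma\beta_j-R_{m-j};\ G_j\cap\Omega_j}\\
  &\le\bigl(R_{m-j}+e^{-1-R_{m-j}}\bigr)\mathbb P(G_j)
  =R_{m-j+1}\,\mathbb P(G_j).
\end{align*}
For $j=1$ we obtain
\begin{equation}\label{eq:Q2}
  \sigma\E{Q}\le R_m.
\end{equation}

\smallskip
\emph{Step 3: integration.}
Suppose that $(Y,D)$ takes finitely many values $(y_i,z_i)$, with probabilities
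$\pi_i>0$, and that all $y_{ij}$ are positive. Start from the matrix with rows
$\pi_iy_i$. Raise the rows one after another, at unit speed in the direction
$\one$, spending time $\pi_iz_i$ on row $i$. At time $\E{D}$ we reach the matrix
of $Y+D\one$. At time $t$, all column sums are at least $1+t$.

Let $p(t)>0$ be the probability of $B$ at time $t$. By inclusion--exclusion and
\eqref{eq:U}, the function $p$ is Lipschitz. From
\eqref{eq:der}--\eqref{eq:Q2} with $\sigma=1+t$,
\[
  -(1+t)\,p'(t)\le\min\bigl\{p(t)\log(m/p(t)),\,R_m\bigr\}
  \qquad\text{for almost every }t.
\]
So $(1+t)^{-1}\log(m/p(t))$ is nonincreasing, and $p(t)+R_m\log(1+t)$ is
nondecreasing. Comparing the times $0$ and $\E{D}$ gives \eqref{eq:claim}.

\smallskip
\emph{Step 4: approximation.}
For general $(Y,D)$, take finite $\sigma$-fields $\mathcal F_n$ increasing to
$\sigma(Y,D)$. Step 3 applies to $Y_n=\E{Y\mid\mathcal F_n}+\one/n$ and
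$D_n=\E{D\mid\mathcal F_n}$, and these converge to $Y$ and $D$ in $L^1$. By
inclusion--exclusion and \eqref{eq:U}, both sides of \eqref{eq:claim} converge.
This proves the claim for sets of the form \eqref{eq:B}.

Now let $B$ be any nonempty Borel upper set, and let $K\subset B$ be compact
and nonempty. For large $n$, the finite set
$C_n=\{2^{-n}\lfloor2^nx\rfloor:x\in K\}$ lies in $(0,\infty)^m$. The
corresponding sets $B_n$ in \eqref{eq:B} contain $K$ and, by compactness,
decrease to $K+[0,\infty)^m\subset B$. Therefore
\[
  \pk{U^{Y+D\one}\in B}\ge\lim_n\pk{U^{Y+D\one}\in B_n}
  \ge\Lambda_{\E{D}}\bigl(\pk{U^Y\in K}\bigr).
\]
Inner regularity completes the proof of \eqref{eq:claim}.

\smallskip
\emph{Step 5: conclusion.}
Let $A$ be as in \eqref{eq:Lm}. After rescaling the coordinates of $A_0$, we may
assume $\max_jb_{lj}=1$ for each $l$. Given coupled powered representers, put
\[
  \widetilde Y^{(k)}_l:=\max_jb_{lj}^\alpha Y^{(k)}_j,\qquad
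  D:=\rho(Y^{(1)},Y^{(2)}),\qquad
  B:=\{u:u^{-1/\alpha}\in A_0\}.
\]
Then $B$ is an upper set, and \eqref{eq:U} shows that
$F_k(A)=\pk{U^{\widetilde Y^{(k)}}\in B}$. Moreover,
$\E{\widetilde Y^{(1)}}\ge\one$ and
$\widetilde Y^{(2)}\le\widetilde Y^{(1)}+D\one$. Using the same points
$\Gamma_i$ in \eqref{eq:U} for both vectors, and then \eqref{eq:claim}, we get
\[
  F_2(A)\ge\pk{U^{\widetilde Y^{(1)}+D\one}\in B}\ge\Lambda_{\E{D}}(F_1(A)).
\]
Letting $\E{D}\to w_{12}$ proves \eqref{eq:mult} and \eqref{eq:add}. Exchanging
the laws gives \eqref{eq:dm}, and the last assertion follows from
Lemma~\ref{lem:w}.
\end{proof}

\begin{remark}[The gain for the Kolmogorov distance]\label{rem:gain}
Let $d=2n$. Let $J_1,J_2$ be initial segments of one uniform random ordering of
$\{1,\ldots,d\}$. Their lengths are independent of the ordering and uniform on
$\{0,2,\ldots,d\}$ and $\{1,3,\ldots,d-1\}$, respectively. With $\one_J$ the
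indicator vector of $J$, the vectors $Y^{(k)}=2\cdot\one_{J_k}$ have unit means.
For either sign, the lengths can be coupled so that $|J_1|=|J_2|\pm1$ with
probability $n/(n+1)$. Hence $w\le4/(d+2)$, and
\[
  \dK(F_1,F_2)\le\frac{4}{e(d+2)},
  \qquad
  \dmon(F_1,F_2)\le\frac{4\log(d+1)}{d+2}.
\]

On the other hand, let $g$ be the $\|\cdot\|_\infty$-distance to the cone
$\{t\one_J:t\ge0,\ |J|\text{ even}\}$. It is $1$-homogeneous and
$1$-Lipschitz, with $g(Y^{(1)})=0$ and $g(Y^{(2)})\ge1$. By \eqref{eq:ang},
$\Wa\ge1$. The angular measures are mutually singular, so on every sphere
\[
  M_\infty\HTV\ge M_\infty H_2(S)\ge\E{\|Y^{(2)}\|_\infty}=2.
\]
The right-hand side of \eqref{eq:H} is thus at least $\omega(1)=1/4$.
\end{remark}

\begin{remark}[The role of monotonicity]
Consider the bivariate max-linear law with rows $\frac12(1+h,1-h)$ and
$\frac12(1-h,1+h)$. It gives the diagonal probability one if $h=0$, and zero if
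$0<h<1$. By \eqref{eq:rows}, these two laws have $\Wa\le h$. So neither $w$ nor
$\Wa$ controls the probabilities of all convex sets.
\end{remark}

\subsection{Optimality of the constants}

\begin{theorem}[Optimality]\label{thm:sharp}
\leavevmode
\begin{enumerate}[{\upshape (i)}]
\item If $d\ge2m$, then
\[
  \sup_{F_1\ne F_2}\frac{\dm(F_1,F_2)}{\Wa}
  =\sup_{F_1\ne F_2}\frac{\dm(F_1,F_2)}{\log(1+w)}=R_m .
\]
\item If $d\ge2m$ and $0<t<1$, there are $F_1,F_2$ with $w_{12}=w=\Wa=t$ and
\[
  \inf_{A\in\mathcal L_m,\ F_1(A)>0}\frac{F_2(A)}{F_1(A)^{1+t}}=m^{-t}.
\]
\item For every $\lambda>0$,
\[
  \lim_{d\to\infty}\sup\bigl\{\dmon(F_1,F_2):\Wa\le\lambda/\log d\bigr\}
  =1-e^{-\lambda}.
\]
The limit is unchanged if $\Wa$ is replaced by $w$, or $\dmon$ by the uniform
distance between the joint survival functions.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, one inequality follows from Theorem~\ref{thm:main} and
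$w\le\Wa$. It remains to give examples.

For (i) and (ii), fix $s\in(0,1)^m$ and $0\le h\le\min_js_j$. Let $F^h$ be the
max-linear law with the rows $(1-s_j)(e_j+e_{m+j})$ for $j\le m$, the rows $e_j$
for $2m<j\le d$, and the two rows
\[
  \tfrac12(s+h\one,\ s-h\one,\ 0),\qquad\tfrac12(s-h\one,\ s+h\one,\ 0).
\]
All column sums equal one, and \eqref{eq:rows} gives $\Wa\le h$ for the pair
$(F_1,F_2)=(F^0,F^h)$. Let $E_0$ be twice the minimum of the exponential
variables attached to the last two rows. It is standard exponential, and
\[
  U_j\wedge U_{m+j}=\frac{E_j}{1-s_j}\wedge\frac{E_0}{s_j+h},\qquad j\le m.
\]
For $u\in(0,\infty)^m$, the set
$A=\bigcup_{j\le m}\{x:(x_j\vee x_{m+j})^{-\alpha}\ge u_j\}$ belongs to
$\mathcal L_m$. Suppose that $(s_j+h)u_j$ is nondecreasing in $j$. Splitting
according to the first $j$ with $E_j\ge(1-s_j)u_j$, we find
\begin{equation}\label{eq:Fh}
  F^h(A)=\sum_{j=1}^me^{-(1+h)u_j}\prod_{l<j}\bigl(1-e^{-(1-s_l)u_l}\bigr).
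\end{equation}

(i) Take $u_j=1+R_{m-j}$ and $s_j=\eta j/u_j$, with $0<\eta<1/m$. Then
\eqref{eq:Fh} holds for all small $h\ge0$, and
\[
  \lim_{\eta\downarrow0}\lim_{h\downarrow0}\frac{F^0(A)-F^h(A)}h
  =\sum_{j=1}^mu_je^{-u_j}\prod_{l<j}(1-e^{-u_l}).
\]
This sum equals $R_m$, because
$u_je^{-u_j}+(1-e^{-u_j})R_{m-j}=R_{m-j+1}$ for each $j$.

(ii) Take $s=t\one$, $h=t$ and $u=r\one$. By \eqref{eq:Fh},
$F^t(A)=e^{-tr}F^0(A)$, and $F^0(A)\sim me^{-r}$ as $r\to\infty$. Therefore
$F^t(A)/F^0(A)^{1+t}\to m^{-t}$. If $w_{12}<t$, then \eqref{eq:mult} would force
this ratio to diverge. Hence $w_{12}=w=\Wa=t$.

(iii) Let $d$ be so large that $\varepsilon:=\lambda/\log d<1$. Let $I$ be
uniform on $\{1,\ldots,d\}$ and $\zeta$ uniform on $\{0,1\}^d$. According to an
independent fair coin, set
\[
  Y^{(1)}=Y^{(2)}=2(1-\varepsilon)d\,e_I
  \qquad\text{or}\qquad
  (Y^{(1)},Y^{(2)})=(4\varepsilon\zeta,\,2\varepsilon\one).
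\]
Both vectors have unit means, and $\Wa\le\varepsilon$. By \eqref{eq:U}, the
associated exponential vectors can be realised as
\[
  U^{(1)}_j=\frac{E_j}{1-\varepsilon}\wedge
  \min_{i\ge1}\frac{\Gamma_i}{2\varepsilon\zeta_{ij}},
  \qquad
  U^{(2)}_j=\frac{E_j}{1-\varepsilon}\wedge\frac{\Gamma_1}{\varepsilon},
\]
with independent fair $\zeta_{ij}\in\{0,1\}$. Put $r=\log d-\sqrt{\log d}$ and
$A=\{x:\max_jx_j^{-\alpha}\ge r\}$, the complement of an upper orthant. Then
$F_2(A)\le e^{-\varepsilon r}\to e^{-\lambda}$.

The number $N$ of points $\Gamma_i<2\varepsilon r$ is Poisson with mean at most
$2\lambda$. Given $N$, the events $\{U^{(1)}_j\ge r\}$ are independent and have
probability $2^{-N}e^{-(1-\varepsilon)r}$. Thus
\[
  1-F_1(A)\le\E*{\exp\bigl(-2^{-N}e^{\sqrt{\log d}}\bigr)}\longrightarrow0.
  \qedhere
\]
\end{proof}

\begin{remark}
For $d\ge2$, the best constant $C_d$ in $\dmon\le C_d\Wa$ lies between
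$R_{\lfloor d/2\rfloor}$ and $R_d$. By \eqref{eq:Rasy}, these bounds differ by
$\log2+o(1)$. We do not determine $C_d$ exactly, since
Theorem~\ref{thm:sharp}(i) needs $d\ge2m$.
\end{remark}

\subsection{A converse inequality}

\begin{theorem}[Necessity of a small one-sided cost]\label{thm:conv}
Let $F_k=e^{-V_k}$ be distinct, and put $\theta:=V_1(\one)\vee V_2(\one)$ and
$\delta:=\dmon(F_1,F_2)$. Then
\begin{equation}\label{eq:conv}
  w\le4\theta\sqrt{\delta\log(e/\delta)}.
\end{equation}
For $d=3$ there are pairs with $w\ge\varepsilon/4$ and
$\delta=O(\varepsilon^2)$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
Choose powered representers with $\|Y^{(k)}\|_\infty\le\theta$, and realise
$X^{(k)}\sim F_k$ through $(X^{(k)})^\alpha=\max_iY^{(k)}_{[i]}/\Gamma_i$. Fix
$g\in\mathcal G$ and $0<\eta\le1$. Put
$\gamma_k:=\E{g(Y^{(k)})}/\theta\in[0,1]$, and consider the upper set
$B:=\{x:g(x^\alpha)>\theta/\eta\}$.

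Since $g((X^{(2)})^\alpha)\ge\max_ig(Y^{(2)}_{[i]})/\Gamma_i$,
\[
  F_2(B)\ge1-e^{-\eta\gamma_2}\ge\eta\gamma_2-\eta^2/2.
\]
In the other direction,
$g((X^{(1)})^\alpha)\le g(Y^{(1)}_{[1]})/\Gamma_1+\theta/\Gamma_2$. The pair
$(\Gamma_1,\Gamma_2)$ has density $e^{-v}$ on $\{0<u<v\}$, and
$(1-\eta/v)^{-1}\le1+2\eta/v$ for $v\ge2\eta$. Hence
\begin{align*}
  F_1(B)
  &\le\pk{\Gamma_2\le2\eta}
  +\int_{2\eta}^\infty\frac{\eta\gamma_1}{1-\eta/v}\,e^{-v}\,dv\\
  &\le2\eta^2+\eta\gamma_1+2\eta^2\int_{2\eta}^\infty\frac{e^{-v}}v\,dv .
\end{align*}
The last integral is at most $\log(1/\eta)+1/4$. As $F_2(B)-F_1(B)\le\delta$,
\[
  \eta(\gamma_2-\gamma_1)\le\delta+\eta^2\bigl(3+2\log(1/\eta)\bigr).
\]
Take $L=\log(e/\delta)\ge1$ and $\eta=\sqrt{\delta/L}$. Then
$2\log(1/\eta)\le2L-2$, so the right-hand side is at most $4\delta$ and
$\gamma_2-\gamma_1\le4\sqrt{\delta L}$. Now \eqref{eq:dual} and symmetry give
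\eqref{eq:conv}.

For the last assertion, let $0<\varepsilon<1$. Let $F_1$ (upper signs) and
$F_2$ (lower signs) be max-linear with rows
\[
  \bigl(\tfrac12,\tfrac{1\mp\varepsilon}2,\varepsilon\bigr),\qquad
  \bigl(\tfrac12,\tfrac{1\pm\varepsilon}2,0\bigr),\qquad
  (0,0,1-\varepsilon).
\]
The function $g(y)=\frac12\min(y_2,y_1+y_3)$ belongs to $\mathcal G$, and
\eqref{eq:dual} gives $w\ge\varepsilon/4$.

Define $U^{(1)},U^{(2)}$ by \eqref{eq:ml} with the same $E$. The event
$G=\{(1-\varepsilon)(E_1\wedge E_2)<\varepsilon E_3\}$ has probability at most
$2\varepsilon$. Its complement is invariant under exchanging $E_1$ and $E_2$,
and there this exchange turns $U^{(1)}$ into $U^{(2)}$. So only $G$ contributes
to $\pk{U^{(1)}\in B}-\pk{U^{(2)}\in B}$.

Let $T=E_1+E_2+E_3$ and condition on $E/T$, which determines $G$ and is
independent of $T$. Each $U^{(k)}$ is then a fixed multiple of $T$, and the two
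vectors agree up to the factor $\kappa=(1+\varepsilon)/(1-\varepsilon)$. For an
upper set $B$, the events $\{U^{(k)}\in B\}$ can therefore differ only when
$\log T$ falls in an interval of length $\log\kappa$. The density of $\log T$ is
at most $27e^{-3}/2<1$. Hence
$\delta\le2\varepsilon\log\kappa=O(\varepsilon^2)$.
\end{proof}

In Remark~\ref{rem:gain} we have $\theta\le2$ and $\delta\to0$, while
$\Wa\wedge M_\infty\HTV\ge1$. Thus \eqref{eq:conv} fails for both distances in
\eqref{eq:H}. We do not know whether its logarithm can be removed.

\section{Applications}\label{sec:appl}

\subsection{Aggregates, rectangles and ordered couplings}

Let $X^{(k)}\sim F_k$, and let $\varphi:(0,\infty)^d\to\R$ be Borel and
nondecreasing, for example a positively weighted sum or an order statistic. Its
sublevel sets are lower sets, so
\[
  \sup_{t\in\R}
  \bigl|\pk{\varphi(X^{(1)})\le t}-\pk{\varphi(X^{(2)})\le t}\bigr|
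  \le R_d\log(1+w)\le w\log(d+1).
\]
If $\varphi$ is a nondecreasing function of the maxima over $m$ groups of
coordinates, then $d$ may be replaced by $m$, whatever the sizes of the groups.
A rectangle $(a,b]$ is the difference of the nested upper sets $\{x>a\}$ and
$\{x>a\}\setminus\{x\le b\}$. Therefore
\[
  \sup_{a<b}\bigl|F_1((a,b])-F_2((a,b])\bigr|\le2R_d\log(1+w).
\]

Strassen's theorem \cite{Strassen}, in the form used in \cite{KS}, states that
the minimum of $\pk{X^{(2)}\not\le X^{(1)}}$ over all couplings equals the
supremum of $F_1(A)-F_2(A)$ over Borel lower sets. For $d\ge3$, it follows from
\eqref{eq:mult} that some coupling satisfies
\[
  \pk{X^{(2)}\le X^{(1)}}\ge d^{-w_{12}}.
\]

\subsection{Archimax copulas}

Let $\psi$ be the Laplace transform of a positive random variable $\Xi$,
independent of $X^{(k)}$, and let $\ell_k(z)=V_k(z^{-1/\alpha})$. By
\eqref{eq:U}, the vector with components $\psi((X^{(k)}_j)^{-\alpha}/\Xi)$ has
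as its distribution function the Archimax copula \cite{CFGN}
\[
  C_k(u)=\psi\bigl(\ell_k(\psi^{-1}(u_1),\ldots,\psi^{-1}(u_d))\bigr).
\]
Given $\Xi$, this vector is a nondecreasing function of $X^{(k)}$. Apply
Theorem~\ref{thm:main} conditionally and use Jensen's inequality. For every
Borel lower set $A\subset(0,1)^d$ we obtain
\[
  C_2(A)\ge d^{-w}C_1(A)^{1+w},
  \qquad
  |C_1(A)-C_2(A)|\le R_d\log(1+w).
\]
These bounds are the same for all such generators $\psi$.

\subsection{Brown--Resnick and H\"usler--Reiss models}

Let $(G^{(1)},G^{(2)})$ be jointly Gaussian with
$G^{(k)}\sim\mathcal N_d(0,\Sigma_k)$, and let $F_k$ have the powered
representer
\[
  Y^{(k)}_j=\exp\bigl(G^{(k)}_j-\tfrac12(\Sigma_k)_{jj}\bigr).
\]
Let $v_j$ be the standard deviation of $G^{(2)}_j-G^{(1)}_j$. After tilting by
$Y^{(1)}_j$, the ratio $Y^{(2)}_j/Y^{(1)}_j$ is lognormal with mean one and
log-variance $v_j^2$. With $\Phi$ the standard normal distribution function,
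this gives the familiar exchange-option identity
\[
  \E{(Y^{(2)}_j-Y^{(1)}_j)_+}=2\Phi(v_j/2)-1\le v_j/\sqrt{2\pi}.
\]
Bound the maximum in \eqref{eq:w} by the sum and apply Cauchy--Schwarz. An
optimal coupling for the Euclidean quadratic Wasserstein distance $W_2$ can be
chosen jointly Gaussian, since its cost depends only on covariances. Hence
\[
  w\le\overline w:=\sqrt{\frac d{2\pi}}\;
  W_2\bigl(\mathcal N_d(0,\Sigma_1),\mathcal N_d(0,\Sigma_2)\bigr),
\]
and so $\dK(F_1,F_2)\le\omega(\overline w)$ and
$\dmon(F_1,F_2)\le R_d\log(1+\overline w)$.

In the corresponding Kolmogorov bound of \cite[Section~4.2]{H}, the coefficient
of $W_2$ is at least $2\sqrt d$ and grows exponentially with the variances. For
lower orthants, Molchanov and Schmutz \cite[Corollary~3.3]{MS} have a different,
sharp comparison of H\"usler--Reiss stable tail dependence functions in terms of
pairwise extremal coefficients. The bound on $\dmon$ above also covers joint
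exceedances, order statistics and sums.

\end{document}
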